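# Approximating the Silhouette of All Clusterings from One Sample of Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The silhouette is mostly used to choose among clusterings, yet known sampling guarantees cover only clusterings fixed before the sample is drawn. We ask how many distances must be computed, once, to know the silhouette of *every* clustering of $n$ elements of a metric space within additive error $\varepsilon$.

For clusterings whose clusters have at least $n/K$ elements, the answer is $\Theta(\min\{n^2,nK\varepsilon^{-2}\log K\})$. Without a size restriction, $\tilde O(n\varepsilon^{-2})$ distances suffice for all 2-clusterings, while all 3-clusterings require $\Omega(n^2)$. The only obstacle is negative silhouettes: $\tilde O(nk\varepsilon^{-2})$ distances give every $k$-clustering an estimate with a certified error of at most $\varepsilon+4\nu$, where $\nu$ is the average negative part of its silhouettes. Finally, selecting is cheaper than evaluating. A $k$-clustering whose silhouette is within $\varepsilon$ of the maximum can be found from $\tilde O(nk^3\varepsilon^{-4})$ distances, with no restriction on cluster sizes.

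## 1 Introduction

The silhouette [19] scores an element by comparing its average distance to its own cluster with its average distance to the nearest other cluster. The mean of these scores rates the whole clustering. Exact evaluation uses all pairwise distances. Sarpe, Altieri, Pietracaprina, Pucci and Vandin [20] showed that $O(nk\varepsilon^{-2}\log(nk/\delta))$ distances estimate all the scores of a given $k$-clustering within $O(\varepsilon)$, with probability $1-\delta$.

Their sample is built from the clusters, so each candidate clustering needs a new one. Candidates can be numerous, and in local search or interactive analysis they depend on earlier estimates. When distances are expensive, one would like to compute a small set of them once and then score any clustering from that set. We determine when this is possible.

**Our contributions.** All results hold in arbitrary metric spaces. Table 1 summarizes them.

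- We show that one random set of pairs serves all clusterings with no small cluster (Theorem 1). If clusters have size $\Omega(n/k)$, its size is within the bound that [20] obtains for a single clustering.
- We show that one near-linear sample serves all 2-clusterings (Theorem 2). For larger $k$, we certify the silhouette of every clustering up to the weight of its negative scores (Theorem 3).
- We find a clustering of nearly maximum silhouette from a near-linear number of distances (Theorem 4). This theorem bounds distance computations only, since the algorithm enumerates clusterings.
- We prove lower bounds for the first three theorems (Theorem 5). They hold for adaptive algorithms, and also for the number of bits in any summary of the metric.

| Task | Error | Upper bound | Lower bound |
|---|---|---|---|
| Score all clusterings with cluster sizes $\ge n/K$ | $\varepsilon$ | $O(nK\varepsilon^{-2}\log K)$ | $\Omega(nK\varepsilon^{-2}\log K)$ |
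| Score all 2-clusterings | $\varepsilon$ | $\tilde O(n\varepsilon^{-2})$ | $\Omega(n\varepsilon^{-2})$ |
| Score all 3-clusterings | small constant | $O(n^2)$ | $\Omega(n^2)$ |
| Score all $k$-clusterings | $\varepsilon+4\nu$ | $\tilde O(nk\varepsilon^{-2})$ | see Theorem 5(d) |
| Select a best $k$-clustering | $\varepsilon$ | $\tilde O(nk^3\varepsilon^{-4})$ | – |

*Table 1: Distance computations for constant failure probability. All bounds are capped at $n^2$.*

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 contains the algorithms and lower bounds, and Section 5 concludes.

## 2 Preliminaries

Let $V$ be a set of $n$ distinct elements with metric $d$. A *$k$-clustering* $\mathcal C=\{C_1,\dots,C_k\}$ is a partition of $V$ into $k\ge2$ nonempty sets. Write $\mu_C(e)=|C|^{-1}\sum_{y\in C}d(e,y)$. For $e\in C_i$, let
$$a(e)=\frac{|C_i|}{|C_i|-1}\,\mu_{C_i}(e),\qquad b(e)=\min_{j\ne i}\mu_{C_j}(e),\qquad s(e)=\frac{b(e)-a(e)}{\max\{a(e),b(e)\}},$$
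with $s(e)=0$ if $|C_i|=1$.

We write $\operatorname{avg}_A f$ for the mean of $f$ over a multiset $A$, and $\|f\|=(\operatorname{avg}_Vf^2)^{1/2}$. Let $z_+=\max\{0,z\}$ and $\langle z\rangle=\min\{1,z_+\}$. Both functions are monotone and subadditive. The *global silhouette* and the *negative mass* of $\mathcal C$ are
$$s(\mathcal C)=\operatorname{avg}_V s,\qquad \nu(\mathcal C)=\operatorname{avg}_V(-s)_+ .$$
Throughout, $\varepsilon,\delta\in(0,1)$, the constants $c_0,c_1,\dots$ are absolute, and $\tilde O$ hides powers of $\log(n/\delta)$.

The triangle inequality gives
$$|d(e,y)-d(c,y)|\le d(e,c),\qquad |\mu_C(e)-\mu_C(c)|\le d(e,c)\le\mu_C(e)+\mu_C(c).\tag{1}$$

It is convenient to work with logarithms. The function $\psi(z)=\operatorname{sgn}(z)(1-\exp(-|z|))$ is odd and 1-Lipschitz, and $s(e)=\psi(\ln b(e)-\ln a(e))$ outside singleton clusters. The *profile* of a set $C$ is $x_C=\ln\mu_C$, with the convention $x_{\{e\}}(e)=0$. For a clustering, write $x_j=x_{C_j}$ and $x=(x_1,\dots,x_k)$. Define
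$$\phi_i(x)=\psi\Big(\min_{j\ne i}x_j-x_i\Big),\qquad s^\circ(e)=\phi_i(x(e))\quad\text{for }e\in C_i .$$
Then $|s^\circ(e)-s(e)|\le2/|C_i|$, and we have
$$\operatorname{avg}_V|s^\circ-s|\le 2k/n,\qquad |\phi_i(x)-\phi_i(x')|\le2\big\langle\|x-x'\|_\infty\big\rangle.\tag{2}$$

**Example 1.** The first global estimator of [20] averages the exact silhouettes of a few random elements. Let $V$ consist of two equal, tight, distant groups. After the sample is drawn, cluster $V$ by group but put each sampled element in the wrong cluster. The global silhouette is close to $1$ and the estimate is close to $-1$.

## 3 Related work

The closest work is [20] and its conference version [2]. It builds on Chechik, Cohen and Kaplan [9], whose weighted sample approximates $\mu_C(e)$ for all $e$ and one fixed set $C$. The estimator of Example 1 can serve $M$ clusterings fixed in advance with $O(n\varepsilon^{-2}\log M)$ distances, which is quadratic for the families studied here. We know of no earlier subquadratic guarantee for these families.

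Subsampling schemes for the silhouette appear in [18, 21]. Local search for maximizing it, or its medoid variant, appears in [5, 17], without approximation guarantees.

Some other summaries do serve many clusterings. Coresets and one-to-all samples [10, 13] preserve the cost of every set of centers, whereas the silhouette is defined on arbitrary partitions. Cut sparsifiers [6] and samples of metric pairs [12] preserve large sums of distances. The silhouette instead needs ratios of averages, each at the scale of one element.

Several of our tools are borrowed.

- The first inequality in (1) underlies Indyk's comparison of candidate medians [16], and pivots are used for average distances in [11].
- Lemma 1 uses the density nets of Chan, Dinitz and Gupta [8].
- Lemmas 3 and 4 use Maurey's empirical method and chaining (see [22]).
- Section 4.3 follows the linearization of dense problems in [4, 14] and the use of duality to sample linear programs in [1].
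- The counting argument in Section 4.4 is in the spirit of lower bounds for cut sketches [3, 7].

## 4 Methods

Section 4.1 treats clusterings with no small cluster, and Section 4.2 allows arbitrary sizes. Section 4.3 concerns selection. Section 4.4 proves the lower bounds.

### 4.1 Scoring all clusterings with no small cluster

**Problem 1.** Given $V$ and a family $\mathcal F$ of clusterings, compute few distances and output a function $\hat s$ that can be evaluated with no further distances. With probability at least $1-\delta$, it must satisfy $|\hat s(\mathcal C)-s(\mathcal C)|\le\varepsilon$ for all $\mathcal C\in\mathcal F$ simultaneously.

Let $\mathcal F_m$ consist of all clusterings, with any number of clusters, in which every cluster has at least $m$ elements. Let $K=n/m$.

**Theorem 1.** *There is a random set of $O(nK\varepsilon^{-2}\log(K/\delta))$ pairs, chosen independently of the metric, with the following property. With probability at least $1-\delta$, their distances yield, for every $\mathcal C\in\mathcal F_m$, estimates $\hat s(e)$ with*
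$$\frac1n\sum_{e\in V}(\hat s(e)-s(e))^2\le\varepsilon^2 .$$
*In particular, their average solves Problem 1 for $\mathcal F_m$.*

The local guarantee here is in mean square and covers all of $\mathcal F_m$. That of [20] is for each element and covers one clustering.

#### 4.1.1 Algorithm

The algorithm has two parameters, $t$ and $D$.

**Phase 1 (sampling).** Draw a multiset $R$ of $t$ *landmarks* and compute their distances to all of $V$. For each $e\in V$, draw a multiset $N(e)$ of $D$ elements and compute their distances to $e$. All draws are uniform and independent. This costs at most $n(t+D)$ distances.

**Phase 2 (estimation).** Given a set $C$, let $\beta=|C|/n$. Its *anchor* $c$ is the landmark minimizing $\mu_C(c)$, a quantity known exactly for every landmark. For each $e$, compute
$$\tilde\mu_C(e)=\mu_C(c)+\frac1{\beta D}\sum_{y\in N(e),\ y\in C}\big(d(e,y)-d(c,y)\big),\qquad U=d(e,c)+\mu_C(c).$$
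Let $\hat\mu_C(e)$ be the point of $[U/15,U]$ closest to $\tilde\mu_C(e)$, and let $\hat x_C=\ln\hat\mu_C$. To obtain $\hat s(e)$, substitute $\hat\mu$ for $\mu$ in the definition of $s(e)$.

Phase 2 takes $O(n(t+D+k))$ arithmetic operations per $k$-clustering.

#### 4.1.2 Proof of Theorem 1

For $m=1$ the budget covers all pairs, so let $m\ge2$. Call a set *large* if it has at least $m$ elements. We first show that every large set has a good anchor, even if it contains no landmark.

**Lemma 1.** *If $t\ge2K\ln(4K/\delta)$, then with probability at least $1-\delta/2$ the anchor $c$ of every large set $C$ satisfies $\mu_C(c)\le7\mu_C(e)$ for all $e\in V$.*

*Proof.* Let $B(e)$ be the smallest closed ball around $e$ with at least $m/2$ elements, and let $\rho(e)$ be its radius. Scan these balls by increasing radius, keeping each one that is disjoint from those already kept. At most $2K$ are kept. Each misses $R$ with probability at most $\exp(-t/(2K))\le\delta/(4K)$.

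Suppose that none misses $R$. Every $B(e)$ meets a kept ball of radius at most $\rho(e)$, so some landmark $c'$ has $d(e,c')\le3\rho(e)$. At least half of a large set $C$ lies within $2\mu_C(e)$ of $e$, so $\rho(e)\le2\mu_C(e)$. By (1), $\mu_C(c)\le\mu_C(c')\le7\mu_C(e)$. ∎

A set chosen after Phase 1 can make the estimates of some elements inaccurate. The next lemma bounds the total excess over ordinary sampling error.

**Lemma 2.** *Let $\theta\in(0,1)$, let $t$ be as in Lemma 1, and let $D\ge c_1\theta^{-2}\ln(2K/\delta)$. Put $\tau_C=\theta\sqrt{n/|C|}$. With probability at least $1-\delta$, every large set $C$ satisfies*
$$\big\|\,(|\hat x_C-x_C|-\tau_C)_+\big\|\le\theta .$$

*Proof.* Condition on a multiset $R$ satisfying Lemma 1. Fix a large $C$ and an element $e$, and abbreviate $\mu=\mu_C(e)$. By (1), $d(e,c)\le8\mu$ and $\mu\in[U/15,U]$.

The estimate $\tilde\mu$ is unbiased. Each of its $D$ independent terms has magnitude at most $8\mu/(\beta D)$ and is nonzero with probability at most $\beta$. Bernstein's inequality gives
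$$\Pr[\,|\tilde\mu-\mu|>\lambda\mu\,]\le2\exp\Big(-\frac{\beta D\lambda^2}{128+11\lambda}\Big).$$
Let $\xi(e)=|\hat x_C(e)-x_C(e)|$. Clipping ensures that $\xi(e)\le\ln15$ and $\xi(e)\le15|\tilde\mu-\mu|/\mu$. Hence $\Pr[\xi(e)>\lambda]\le2\exp(-c_0\beta D\lambda^2)$ for all $\lambda\ge0$.

Let $Z=(\xi-\tau_C)_+$. Since $\beta\tau_C^2=\theta^2$, for large enough $c_1$ we get
$$\Pr[Z(e)>\lambda]\le K^{-1}\exp(-c_0\beta D\lambda^2).$$
Integrating, $\mathbb E\exp(c_0\beta DZ(e)^2/2)\le1+1/K$. The variables $Z(e)$ are independent, and $(1+1/K)^n\le3^{m}\le3^{|C|}$. Markov's inequality now yields
$$\Pr[\,\|Z\|>\theta\,]\le\big(3\exp(-c_0D\theta^2/2)\big)^{|C|}.$$
There are at most $(3K)^q$ sets of size $q\ge m$. The probability that some large set fails is therefore at most $\sum_{q\ge1}\big(9K\exp(-c_0D\theta^2/2)\big)^q\le\delta/2$. ∎

Consider a clustering with at most $k$ clusters. Write $\tau_j=\tau_{C_j}$, and let $\omega(e)$ be the maximum of $(|\hat x_j(e)-x_j(e)|-\tau_j)_+$ over its large clusters. Bounding a maximum of squares by their sum, Lemma 2 gives
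$$|\hat x_j(e)-x_j(e)|\le\tau_j+\omega(e)\ \text{ for all large }C_j,\qquad \operatorname{avg}_V\omega\le\|\omega\|\le\theta\sqrt k.\tag{3}$$

A clustering in $\mathcal F_m$ has at most $K$ clusters, each with $\tau_j\le\theta\sqrt K$. Since $\psi$ is 1-Lipschitz, $|\hat s(e)-s(e)|\le2(\theta\sqrt K+\omega(e))$. Thus $\|\hat s-s\|\le4\theta\sqrt K$. Taking $\theta=\varepsilon/(4\sqrt K)$ proves Theorem 1. ∎

### 4.2 Scoring clusterings with arbitrary cluster sizes

A small cluster has few members, but it can determine $b(e)$ for all other elements, and the multisets $N(e)$ rarely meet it. Landmarks see every cluster exactly, but Example 1 shows that their own labels cannot be trusted. We therefore use the landmarks to average a score that ignores labels, and use the multisets $N(e)$ to account for the labels.

**Theorem 2.** *Phase 1 with $\tilde O(n\varepsilon^{-2})$ distances solves Problem 1 for the family of all 2-clusterings.*

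**Theorem 3.** *From Phase 1 with $\tilde O(nk\varepsilon^{-2})$ distances one can compute, for any clustering $\mathcal C$ with at most $k$ clusters, an estimate $\hat s(\mathcal C)$ and a radius $\hat r(\mathcal C)$. With probability at least $1-\delta$, all such clusterings satisfy*
$$|\hat s(\mathcal C)-s(\mathcal C)|\le\hat r(\mathcal C)\le\varepsilon+4\nu(\mathcal C).$$

#### 4.2.1 Averaging over the landmarks

Although $V$ has $2^n$ subsets, they have few essentially different profiles.

**Lemma 3.** *For $\gamma\in[1/n,1]$ there is a set $\mathcal N_\gamma$ of $\exp(O(\gamma^{-2}\ln^2n))$ functions on $V$, depending only on the metric, such that every profile $x_C$ is uniformly within $\gamma$ of one of them.*

*Proof.* Include the $n$ profiles of singletons. For $|C|\ge2$, let $z\in V$ minimize $\mu_C$, so that $d(e,z)\le2\mu_C(e)$ by (1). Draw $q=\lceil128\gamma^{-2}\ln(4n)\rceil$ uniform elements $y_1,\dots,y_q$ of $C$. By (1), Hoeffding's inequality and a union bound, some outcome satisfies
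$$\Big|\mu_C(z)+\frac1q\sum_{i=1}^q\big(d(e,y_i)-d(z,y_i)\big)-\mu_C(e)\Big|\le\frac\gamma4\,\mu_C(e)\quad\text{for all }e\in V.$$
Let $y_0$ be the element of $C$ farthest from $z$. Then $d(z,y_0)/n\le\mu_C(z)\le d(z,y_0)$. Rounding $\mu_C(z)$ to a multiple of $d(z,y_0)/(4n^2)$ adds an error of at most $\gamma\mu_C(e)/4$.

The resulting function has relative error at most $\gamma/2$, so its logarithm is within $\gamma$ of $x_C$. It is determined by $z,y_0,\dots,y_q$ and an integer between $0$ and $4n^2$. ∎

**Lemma 4.** *Let $\mathcal G$ be a fixed family of at most $n^{2k}$ functions $\Gamma:\mathbb R^k\to[-1,1]$, each 4-Lipschitz in the maximum norm. Let $32/n\le\eta<1$ and $t\ge c_2k\eta^{-2}\ln^4(n/\delta)$. With probability at least $1-\delta$, for all $\Gamma\in\mathcal G$ and all nonempty $C_1,\dots,C_k\subseteq V$, the function $f=\Gamma(x_{C_1},\dots,x_{C_k})$ satisfies $|\operatorname{avg}_Rf-\operatorname{avg}_Vf|\le\eta$.*

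*Proof.* Let $\gamma_i=2^{-i}$ for $0\le i\le I=\lceil\log_2(16/\eta)\rceil$. Obtain $f_i$ from $f$ by replacing each profile with its approximation in $\mathcal N_{\gamma_i}$, and let $f_{-1}=0$. Then $|f-f_I|\le\eta/4$ and $|f_i-f_{i-1}|\le12\gamma_i$ everywhere.

As $f$ varies, $f_i-f_{i-1}$ ranges over $\exp(O(k\gamma_i^{-2}\ln^2n))$ functions. By Hoeffding's inequality, with probability $1-\delta/(I+1)$, each of them has averages over $R$ and $V$ that differ by $O(\sqrt{k/t}\,\ln(n/\delta))$. The sum over the $I+1=O(\ln n)$ levels is at most $\eta/2$. The remainder $f-f_I$ contributes at most $\eta/2$. ∎

#### 4.2.2 Proofs of Theorems 2 and 3

Let $\eta=\varepsilon/22$. We may assume $n\ge32k/\eta^2$, since otherwise the budget covers all pairs. Set $m=\lceil\eta n/k\rceil$ and $\theta=\eta/\sqrt k$. Choose $t,D=\tilde O(k\eta^{-2})$ so that Lemmas 2 and 4 each fail with probability at most $\delta/2$, and assume that both hold. The functions in $\mathcal G$ are specified below and do not depend on the sample.

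Some cluster is large, and the clusters that are not large hold at most $\eta n$ elements in total. By (2), (3) and Cauchy–Schwarz,
$$\operatorname{avg}_V|s^\circ-s|\le\eta,\qquad\operatorname{avg}_V\omega\le\eta,\qquad\sum_i\frac{|C_i|}n\,\tau_i=\theta\sum_i\sqrt{\frac{|C_i|}n}\le\eta.\tag{4}$$

*Proof of Theorem 2.* Let $|C_1|\ge|C_2|$ and $f=\psi(x_2-x_1)$. Then $s^\circ=f$ on $C_1$ and $s^\circ=-f$ on $C_2$, so
$$\operatorname{avg}_Vs^\circ=\operatorname{avg}_Vf-\frac2n\sum_{e\in C_2}f(e).$$
Estimate the first term by $\operatorname{avg}_Rf$, with error at most $\eta$ by Lemma 4.

If $C_2$ is not large, drop the second term, with error at most $2\eta$. Otherwise, replace $f$ in it by $\psi(\hat x_2-\hat x_1)$. Since $\tau_1\le\tau_2$, the error is at most $\frac2n\sum_{e\in C_2}(2\tau_2+2\omega(e))\le8\eta$. The total error for $s(\mathcal C)$ is at most $10\eta$. ∎

*Proof of Theorem 3.* Let $x_{(1)}\le x_{(2)}$ be the two smallest coordinates of $x$, and define
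$$\Psi(x,\alpha)=\psi\big(x_{(1)}+(x_{(2)}-\alpha)_+-\alpha\big).$$
Checking the cases $x_i=x_{(1)}$ and $x_i\ge x_{(2)}$ shows that $\Psi(x,x_i)=\phi_i(x)$. Moreover, $|\Psi(x,\alpha)-\Psi(x,\alpha')|\le2\langle|\alpha-\alpha'|\rangle$. So an element's label matters only through the number $x_i$. We replace this number by one that ignores the label:
$$\alpha(e)=\min_{C_j\text{ large}}\big(x_j(e)+2\tau_j\big),\qquad g(e)=\Psi(x(e),\alpha(e)).$$
The value $g(e)$ is a 4-Lipschitz function of $x(e)$. This function is determined by the cluster sizes, so there are at most $n^k$ possibilities and Lemma 4 applies.

For $e$ in a large cluster $C_i$, let
$$\Delta(e)=\Big\langle\hat x_i(e)-\min_{C_j\text{ large}}\big(\hat x_j(e)+\tau_j\big)\Big\rangle,$$
and let $\Delta(e)=0$ for all other elements. We output
$$\hat s(\mathcal C)=\operatorname{avg}_Rg,\qquad\hat r(\mathcal C)=2\operatorname{avg}_V\Delta+12\eta .$$

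**The radius is valid.** Fix $e$ in a large cluster $C_i$. By definition, $\alpha-x_i\le2\tau_i$. By (3), $x_i\le\hat x_i+\tau_i+\omega$, and $x_j+2\tau_j\ge\hat x_j+\tau_j-\omega$ for every large $C_j$. Thus $\langle x_i-\alpha\rangle\le\Delta+\tau_i+2\omega$, and so
$$|g(e)-s^\circ(e)|\le2\Delta(e)+4\tau_i+4\omega(e).$$
For the remaining elements, at most $\eta n$ of them, the difference is at most 2. By (4), $\operatorname{avg}_V|g-s|\le2\operatorname{avg}_V\Delta+11\eta$. Passing from $V$ to $R$ adds at most $\eta$.

**The radius is small.** By (3), $\hat x_j+\tau_j\ge x_{(1)}-\omega$ for every large $C_j$. Hence
$$\Delta(e)\le\langle x_i-x_{(1)}\rangle+\tau_i+2\omega\le2(-s^\circ(e))_++\tau_i+2\omega,$$
where we used $\langle z\rangle\le2\psi(z)$ for $z\ge0$. By (4), $\operatorname{avg}_V\Delta\le2\nu(\mathcal C)+5\eta$. Therefore $\hat r(\mathcal C)\le4\nu(\mathcal C)+22\eta$. ∎

### 4.3 Selecting a best clustering

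**Problem 2.** Given $V$ and $k$, let $s^*$ be the largest global silhouette of a $k$-clustering. Using few distances, find with probability at least $1-\delta$ a $k$-clustering of silhouette at least $s^*-\varepsilon$.

Theorem 3 does not solve this problem, since we have no bound on the negative mass of an optimal clustering. Theorem 5(c) will rule out scoring every candidate.

**Theorem 4.** *Problem 2 can be solved with $\tilde O(nk^3\varepsilon^{-4})$ distance computations.*

Instead of scoring a candidate, we estimate the best score among relabelings that look the same from the landmarks. That quantity is the value of a linear program with few constraints, and its dual can be sampled.

#### 4.3.1 Algorithm

Let $\eta=\varepsilon/33$. Let $t=\tilde O(k\eta^{-2})$ be as in Lemma 4, with $2k$ and $\delta/3$ in place of $k$ and $\delta$. Put $p=k(t+1)$. We may assume $n\ge4kp/\eta^2$, since otherwise the budget covers all pairs.

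**Phase 1.** Draw independent landmark multisets $R$ and $R'$, of sizes $t$ and $\lceil c_3p\eta^{-2}\ln(n/\delta)\rceil$. Compute their distances to all of $V$.

Consider a $k$-clustering $\mathcal C$. The *weights* of label $j$ are the following functions of $e\in V$:

- the constant $1/|C_j|$;
- if $|C_j|\ge2$, the function $d(c,e)/(|C_j|\mu_{C_j}(c))$ for each $c\in R$.

There are at most $p$ weights, and each weight of $j$ sums to 1 over $C_j$. Let $L(e)$ be the set of labels all of whose weights are at most $\eta/p$ at $e$. An element $e\in C_i$ is *frozen* if $i\notin L(e)$. Put $A(e)=\{i\}$ if $e$ is frozen, and $A(e)=L(e)$ otherwise.

Let $\mathcal P(\mathcal C)$ be the polytope of nonnegative vectors $(y_{ej})$, supported on pairs with $j\in A(e)$, such that
$$\sum_jy_{ej}=1\ \text{ for each }e,\qquad\sum_ey_{ej}f(e)=1\ \text{ for each label $j$ and each weight $f$ of }j.$$
It contains the labeling of $\mathcal C$ itself. Define
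$$\operatorname{val}(\mathcal C)=\max_{y\in\mathcal P(\mathcal C)}\frac1n\sum_{e,j}y_{ej}\,\phi_j(x(e)).$$

The polytope is known after Phase 1, but the objective is known only at landmarks. Given real multipliers $\lambda_f$, one per weight, let $\Lambda_j(e)=\sum_f\lambda_ff(e)$, summing over the weights of $j$. Put
$$h_\lambda(e)=\max_{j\in L(e)}\big(\phi_j(x(e))+\Lambda_j(e)\big)-\max_{j\in L(e)}\Lambda_j(e),$$
$$B(\lambda)=\frac1n\sum_{e\in V}\max_{j\in A(e)}\Lambda_j(e)-\frac1n\sum_f\lambda_f ,$$
with $h_\lambda(e)=0$ if $L(e)$ is empty. Note that $|h_\lambda|\le1$, however large the multipliers are. The quantity
$$\widehat{\operatorname{val}}(\mathcal C)=\inf_\lambda\big(\operatorname{avg}_{R'}h_\lambda+B(\lambda)\big)$$
depends only on computed distances. Select a $k$-clustering $\mathcal C$ that maximizes it.

**Phase 2.** For this one clustering, estimate every $x_j(e)$ within $\eta$ by Fact A.3, with failure probability $\delta/3$. Find a vertex of $\mathcal P(\mathcal C)$ that maximizes the estimated objective. Assign each $e$ to some $j$ with $y_{ej}>0$, and output the resulting clustering $\mathcal C'$.

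The two phases use $\tilde O(nk^2\varepsilon^{-4})$ distances.

#### 4.3.2 Proof of Theorem 4

**Lemma 5.** *With probability at least $1-\delta/3$, every $k$-clustering satisfies $|\widehat{\operatorname{val}}(\mathcal C)-\operatorname{val}(\mathcal C)|\le9\eta$.*

*Proof.* We first count frozen elements, using a bound of the kind proved in [9]. Let $|C_j|\ge2$ and let $z$ minimize $\mu_{C_j}$. By (1), $d(c,e)\le2\mu_{C_j}(c)+d(z,e)$. So every weight of $j$ is at most
$$\frac2{|C_j|}+\frac{d(z,e)}{|C_j|\,\mu_{C_j}(z)},$$
which sums to 3 over $C_j$. Each cluster thus has at most $3p/\eta$ frozen elements, and there are at most $\eta n$ in total.

By linear programming duality,
$$\operatorname{val}(\mathcal C)=\inf_\lambda\frac1n\Big(\sum_{e}\max_{j\in A(e)}\big(\phi_j(x(e))+\Lambda_j(e)\big)-\sum_f\lambda_f\Big).$$
The expression being minimized differs from $\operatorname{avg}_Vh_\lambda+B(\lambda)$ only at frozen elements, and hence by at most $2\eta$. It remains to show that $|\operatorname{avg}_{R'}h_\lambda-\operatorname{avg}_Vh_\lambda|\le7\eta$ for all $\mathcal C$ and $\lambda$.

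Condition on $R$. In $h_\lambda$, replace the profiles $x$ by approximations $\tilde x$ from $\mathcal N_\eta$, and round the result down to a multiple of $\eta$. This changes $h_\lambda$ by at most $3\eta$ everywhere. We count the functions that can result.

- There are $\exp(O(k\eta^{-2}\ln^2n))\le\exp(O(p))$ choices of $\tilde x$.
- The set on which a weight is at most $\eta/p$ is empty, all of $V$, or a ball around the weight's landmark. So there are at most $(n+1)^p$ choices of the map $L$.
- We can write $\Lambda_j(e)=\kappa_j+\sum_{c\in R}\kappa_{jc}\,d(c,e)$ for some $\kappa\in\mathbb R^p$. Given $\tilde x$ and $L$, the rounded function is determined by which of the inequalities
$$\phi_j(\tilde x(e))+\Lambda_j(e)-\Lambda_{j'}(e)\ge q\eta$$
hold, where $q$ is an integer with $|q|\le1+1/\eta$. These are $n^{O(1)}$ halfspaces in $\kappa$, so by Fact A.4 they have $n^{O(p)}$ patterns.

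There are therefore $n^{O(p)}$ rounded functions. By Hoeffding's inequality, with probability $1-\delta/3$, each has averages over $R'$ and $V$ within $\eta$ of one another. Undoing the approximation adds at most $6\eta$. ∎

By (2), every clustering has $\operatorname{val}\ge s-\eta$. By Lemma 5, the selected clustering therefore has $\operatorname{val}(\mathcal C)\ge s^*-19\eta$.

In Phase 2, each $\phi_j(x(e))$ is estimated within $2\eta$. The chosen vertex thus has true objective at least $\operatorname{val}(\mathcal C)-4\eta$. A vertex has at most $n+p$ nonzero coordinates, so at most $p$ elements are split between labels. Let $j(e)$ be the final label of $e$. Since $2p/n\le\eta$,
$$\frac1n\sum_e\phi_{j(e)}(x(e))\ge s^*-24\eta.\tag{5}$$

It remains to replace $x$ by the profiles $x'$ of $\mathcal C'$. Split elements are not frozen, so they use only labels in $L(e)$. Rounding therefore changes the left side of each weight constraint by at most $p\cdot\eta/p=\eta$.

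A singleton cluster is unchanged, because its label belongs to no $L(e)$. For every other cluster, the size and the total distance to each $c\in R$ are preserved within a factor $1\pm\eta$. Hence $\mathcal C'$ has $k$ nonempty clusters, and $\|x'(c)-x(c)\|_\infty\le3\eta$ for all $c\in R$.

Apply Lemma 4 to the single function $\Gamma(x,x')=\langle\|x-x'\|_\infty\rangle$ of $2k$ arguments. It gives $\operatorname{avg}_V\langle\|x-x'\|_\infty\rangle\le4\eta$. By (2) and (5),
$$s(\mathcal C')\ge s^*-24\eta-8\eta-\eta=s^*-\varepsilon .$$
Lemma 4, Lemma 5 and Phase 2 each fail with probability at most $\delta/3$. ∎

### 4.4 Lower bounds

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\delta=1/3$ and sufficiently large $n$. Any algorithm for Problem 1, even an adaptive one, computes in the worst case:*

- *(a) $\Omega(\min\{n^2,nK\varepsilon^{-2}\log K\})$ distances for $\mathcal F_m$, where $K=n/m\ge3$;*
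- *(b) $\Omega(\min\{n^2,n\varepsilon^{-2}\})$ distances for the 2-clusterings;*
- *(c) $\Omega(\min\{n^2,nK\varepsilon^{-2}\})$ distances for the 3-clusterings in $\mathcal F_m$ when $K\ge10^6$, and hence $\Omega(n^2)$ for all 3-clusterings;*
- *(d) $\Omega(\nu_0^2n^2)$ distances to achieve error $\varepsilon_0\nu_0$ on the 3-clusterings of negative mass at most $\nu_0$, for any $\nu_0\in[10^6/n,1]$.*

*The same bounds hold for the number of bits in any summary of the metric from which such estimates can be recovered.*

Part (d) shows that the term $4\nu$ in Theorem 3 is optimal up to a constant factor.

**Building the instance.** Take positive integers $u,m,\ell,r$ with
$$512m\le u\le n/1000,\qquad16\ell\le r\le16m .$$
Let $w=\lceil m/r\rceil$ and $v=\lfloor u/w\rfloor$. Then $m\le rw\le16m$ and $v\ge ur/(32m)\ge16r$.

We encode a matrix $X\in\{\pm1\}^{u\times v}$ as a metric. Row $i$ gives a *pair* of elements $e_i^+,e_i^-$. Column $g$ gives two groups $G_g^+,G_g^-$ of $w$ elements each. The remaining elements, at least $n-4u$ of them, are *ballast*. The ballast is divided into sets $Z^0,Z^+,Z^-$, whose sizes are specified later and do not depend on $X$. For signs $\alpha,\sigma$, set
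$$d(e_i^\alpha,y)=\begin{cases}(9+\alpha\sigma X_{ig})/8&y\in G_g^\sigma,\\1&y\in Z^0,\\3/2&y\in Z^\alpha.\end{cases}$$
Distances within $Z^+$ and within $Z^-$ are 1, and all other distances are 2. All distances lie in $[1,2]$, so $d$ is a metric. This remains true for $X\in[-1,1]^{u\times v}$, which lets us differentiate along the segment between two matrices. Write $s_X$ for the global silhouette under this metric.

Call $X$ and $X'$ *far* if they differ in at least $uv/4$ entries.

**Proposition 1.** *Suppose that for all far $X,X'$ some clustering, belonging to the family under both metrics, has $|s_X-s_{X'}|>2\varepsilon$. Then Problem 1 requires $\Omega(uv)$ distances, and a summary requires $\Omega(uv)$ bits.*

*Proof.* Fix the random choices so that the algorithm succeeds on at least $2/3$ of all matrices. A distance reveals at most one entry of $X$, so $Q$ distances, or $Q$ bits, allow at most $2^Q$ outputs. No output is correct for two far matrices. The matrices served by one output thus lie in a Hamming ball of radius $uv/4$. By Hoeffding's inequality, this ball holds at most an $\exp(-uv/8)$ fraction of all matrices. So $2^Q\ge\frac23\exp(uv/8)$. ∎

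A *selection* is a set $S=\bigcup_{g\in T}G_g^{\sigma_g}$, given by a set $T$ of $r$ columns and signs $\sigma_g$. For a matrix $Y$, write $Y_i(S)=\sum_{g\in T}\sigma_gY_{ig}$.

**Proposition 2.** *Let $Y$ be a $\{0,\pm1\}$ matrix with $u'$ rows and at least $r$ columns, in which at least $1/8$ of the entries are nonzero. Some selection $S$ has $Y_i(S)\ge\sqrt{r\ell}/12$ for at least $11^{-\ell}u'/16$ rows $i$.*

*Proof.* Let $T$ consist of the $r$ densest columns. At least $u'/16$ rows have at least $r/16$ nonzero entries in $T$. Split the nonzero entries of such a row into $\ell$ blocks, each of size at least $r/(32\ell)$, and choose the signs at random.

By Fact A.2, each block has signed sum at least $\frac12\sqrt{r/(32\ell)}$ with probability at least $1/11$, independently of the other blocks. If all blocks do, then $Y_i(S)\ge\sqrt{r\ell/128}$. The claim follows by linearity of expectation. ∎

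**Separating far matrices.** Fix far $X,X'$ and let $Y=(X-X')/2$. All clusterings below keep each pair together. The distances from a column element to $e_i^+$ and $e_i^-$ have constant sum, so only the silhouettes of pair elements depend on $X$.

The total distance from $e_i^\alpha$ to a selection $S$ is $w(9r+\alpha X_i(S))/8$, and its total distance to all column elements is constant. In each construction, $F_i=s(e_i^+)+s(e_i^-)$ will therefore depend on $X$ only through one number $X_i(S)$. We write $F_i'$ for the derivative with respect to that number.

Call a cluster *$\alpha$-heavy* if at least 99% of it lies in $Z^\alpha$. The average distance to the other elements of such a cluster lies in $[1.49,1.51]$ from $e_i^\alpha$, and in $[1.99,2]$ from $e_i^{-\alpha}$.

*Construction A (many clusters).* Assume $11^\ell\le u/(32m)$. Let $|Z^0|=m$ and put all other ballast in $Z^-$.

Repeat the following $J=\lfloor u/(512m)\rfloor$ times. Apply Proposition 2 to the unused rows and columns of $Y$, obtaining a selection $S$ and $m$ rows with $Y_i(S)\ge\sqrt{r\ell}/12$. Form a cluster from $S$, these $m$ pairs, and $1800m$ elements of $Z^-$.

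The process uses at most $u/512$ rows and $v/16$ columns. So at least $uv/8$ nonzero entries always remain, and the proposition supplies at least $11^{-\ell}u/32\ge m$ rows each time.

Form three more clusters: $Z^0$; the unused pairs together with $m$ elements of $Z^-$; and everything else. The clustering belongs to $\mathcal F_m$.

Because of $Z^0$, every pair element has $b=1$ and $s=1/a-1$. For an unused pair, $F_i$ is constant. A used pair lies in a $(-)$-heavy cluster $C$ with $|C|\le1818m$, so
$$F_i'=\frac w{8(|C|-1)}\Big(\frac1{a(e_i^-)^2}-\frac1{a(e_i^+)^2}\Big)\ge\frac w{48|C|}\ge\frac1{10^5\,r}.$$
Summing over the $Jm=\Omega(u)$ used pairs gives $s_X-s_{X'}=\Omega\big((u/n)\sqrt{\ell/r}\big)$.

*Construction B (two clusters).* Let $\ell=1$, $u=\lfloor n/1000\rfloor$ and $m=\lfloor u/512\rfloor$. Take $S$ from Proposition 2. Let all ballast be $Z^+$, and split it evenly between $C_1$ and $C_2$. Put $S$ and the pairs with $Y_i(S)<0$ in $C_1$, and all remaining elements in $C_2$. Both clusters are $(+)$-heavy and have more than $n/3$ elements.

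For a pair in $C_2$, the quantities $b(e_i^\alpha)$ and $a(e_i^\alpha)$ have derivatives $\alpha\kappa_1$ and $-\alpha\kappa_2$, where $\kappa_1,\kappa_2\ge w/(8n)$. Since $\psi'(\ln b-\ln a)=\min\{a,b\}/\max\{a,b\}$,
$$F_i'\ge(\kappa_1+\kappa_2)\Big(\frac{0.98}{1.51}-\frac1{1.99}\Big)=\Omega(1/r).$$
For a pair in $C_1$ the signs are reversed. Every pair thus contributes $\Omega(|Y_i(S)|/r)$ to $n(s_X-s_{X'})$. Hence $s_X-s_{X'}=\Omega(1/\sqrt r)$.

*Construction C (three clusters).* Let $\ell=1$ and take $S$ from Proposition 2. Split the ballast evenly into $Z^+$ and $Z^-$. The clusters are $S$; the set $C^+$ consisting of $Z^+$ and the pairs with $Y_i(S)\ge0$; and the remainder $C^-$. Each $C^\alpha$ is $\alpha$-heavy, and $|S|=rw\ge m$.

For every pair element the nearest other cluster is $S$, because $(9+\alpha X_i(S)/r)/8\le5/4$. Thus $s=b/a-1$ and
$$F_i'=\frac1{8r}\Big(\frac1{a(e_i^+)}-\frac1{a(e_i^-)}\Big)+E_i,$$
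where $E_i$ accounts for the dependence of $a$ on $X$. We have $E_i=0$ in $C^+$, and $|E_i|\le w/(4(|C^-|-1))\le1/(1000r)$ in $C^-$.

It follows that $F_i'\ge1/(100r)$ in $C^+$ and $F_i'\le-1/(100r)$ in $C^-$. As before, $s_X-s_{X'}=\Omega\big((u/n)/\sqrt r\big)$. Ballast elements have $a\le1.01$ and $b\ge1.99$, so the negative mass is at most $4u/n$ under both metrics.

**Proof of Theorem 5.** For (a)–(c), take $u=\lfloor n/1000\rfloor$. Each construction then separates far matrices by at least $c_4\sqrt{\ell/r}$. Given $\ell\le m$, choose
$$r=\min\big\{16m,\ \ell\lfloor(c_4/(3\varepsilon))^2\rfloor\big\}.$$
For $\varepsilon\le c_4/12$ we have $r\ge16\ell$, and the separation is at least $3\varepsilon$. Proposition 1 gives the lower bound
$$\Omega(uv)=\Omega(n^2r/m)=\Omega\big(\min\{n^2,\ n^2\ell/(m\varepsilon^2)\}\big).$$

Construction B gives (b), and Construction C gives (c). For $K\ge10^6$, Construction A with $\ell=\min\{m,\lfloor\log_{11}(u/(32m))\rfloor\}$ gives (a). For $3\le K<10^6$, part (a) follows from Construction B, whose clusters have more than $n/3$ elements.

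For (d), use Construction C with $m=1$, $r=16$ and $u=\lfloor\nu_0n/1000\rfloor$. The negative mass is at most $\nu_0$, the separation is $\Omega(\nu_0)$, and $uv=u^2$. ∎

## 5 Conclusions

In any metric space, the distance budget used in [20] for one clustering suffices to score all balanced clusterings, and we have determined the optimal budget up to constants. With unrestricted sizes, two clusters remain cheap while three require a constant fraction of all distances. A near-linear number of distances still certifies every clustering of small negative mass, and still identifies a nearly optimal clustering.

Our results are theoretical: we have not optimized constants or run experiments. Three questions remain open: (i) the optimal dependence on $k$ and $\varepsilon$ in Theorem 4; (ii) whether the logarithmic factors in Theorem 2 can be removed; and (iii) whether subquadratically many distances suffice for all 3-clusterings in Euclidean spaces of unrestricted dimension.

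## References

1. N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
2. F. Altieri, A. Pietracaprina, G. Pucci, F. Vandin. Scalable distributed approximation of internal measures for clustering evaluation. *SDM*, 2021.
3. A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. *ITCS*, 2016.
4. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
5. F. Batool, C. Hennig. Clustering with the average silhouette width. *Computational Statistics & Data Analysis*, 2021.
6. A. Benczúr, D. Karger. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. *STOC*, 1996.
7. C. Carlson, A. Kolla, N. Srivastava, L. Trevisan. Optimal lower bounds for sketching graph cuts. *SODA*, 2019.
8. T.-H. H. Chan, M. Dinitz, A. Gupta. Spanners with slack. *ESA*, 2006.
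9. S. Chechik, E. Cohen, H. Kaplan. Average distance queries through weighted samples in graphs and metric spaces. *APPROX/RANDOM*, 2015. arXiv:1503.08528.
10. E. Cohen, S. Chechik, H. Kaplan. Clustering small samples with quality guarantees: adaptivity with one2all pps. *AAAI*, 2018.
11. E. Cohen, D. Delling, T. Pajor, R. Werneck. Computing classic closeness centrality, at scale. *COSN*, 2014.
12. H. Esfandiari, M. Mitzenmacher. Metric sublinear algorithms via linear sampling. *FOCS*, 2018.
13. D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
14. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
15. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
16. P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.
17. L. Lenssen, E. Schubert. Medoid silhouette clustering with automatic cluster number selection. arXiv:2309.03751.
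18. J. Pavlopoulos, G. Vardakas, A. Likas. Revisiting silhouette aggregation. arXiv:2401.05831.
19. P. Rousseeuw. Silhouettes: a graphical aid to the interpretation and validation of cluster analysis. *J. Comput. Appl. Math.*, 1987.
20. I. Sarpe, F. Altieri, A. Pietracaprina, G. Pucci, F. Vandin. Scalable and distributed silhouette approximation. arXiv:2607.01993.
21. A. Semoglou, A. Likas, J. Pavlopoulos. Composite silhouette: a subsampling-based aggregation strategy. arXiv:2604.13816.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Technical tools

**Fact A.1 (Hoeffding and Bernstein; see [22]).** Let $S$ be a sum of $q$ independent random variables. If each lies in an interval of length $M$, then
$$\Pr[\,|S-\mathbb ES|\ge\lambda\,]\le2\exp\big(-2\lambda^2/(qM^2)\big),$$
and each one-sided bound holds without the leading factor 2. If each is within $M$ of its mean, then
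$$\Pr[\,|S-\mathbb ES|\ge\lambda\,]\le2\exp\Big(-\frac{\lambda^2}{2\operatorname{Var}S+2M\lambda/3}\Big).$$

**Fact A.2.** A sum $S$ of $q$ independent uniform signs satisfies $\Pr[S\ge\sqrt q/2]\ge3/32$. This follows from symmetry and the Paley–Zygmund inequality for $S^2$, since $\mathbb ES^2=q$ and $\mathbb ES^4\le3q^2$.

**Fact A.3 ([20, Lemma 1 and Theorem 1], building on [9]).** For a given $k$-clustering and $\eta,\delta\in(0,1)$, there is an algorithm that, with probability at least $1-\delta$, computes $O(nk\eta^{-2}\log(nk/\delta))$ distances and estimates every $\mu_{C_j}(e)$ within a factor $1\pm\eta$. Running it with $\eta/2$ gives every $x_j(e)$ within $\eta$.

**Fact A.4 (see [15, Chapter 6]).** Given $M$ closed halfspaces in $\mathbb R^p$, the points of $\mathbb R^p$ have at most $\sum_{i\le p}\binom Mi\le(M+1)^p$ different membership patterns.
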